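\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}

\newcommand{\N}{{\mathds N}}
\newcommand{\R}{{\mathds R}}
\newcommand{\Z}{{\mathds Z}}
\newcommand{\ind}{\mathds{1}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Quantiles without Mixing Rates]{Limit Laws, the Bahadur Representation, and the Bootstrap for Quantiles without Mixing Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sample quantiles of a stationary, strongly mixing sequence whose empirical distribution function is asymptotically normal at the true quantile. No mixing rate and no regularity of the marginal distribution are assumed. We determine all possible limit laws. Besides Smirnov's laws, they comprise an infinite-dimensional family built from subordinators, and we identify the mixing rates at which it appears. The nonlinear Bahadur--Ghosh representation holds if and only if the quantile has the corresponding classical limit. If the block bootstrap works for the empirical distribution function at the true quantile, then it is weakly consistent for the sample quantile if and only if the latter is asymptotically normal.
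\end{abstract}

\maketitle

\section{Limit Laws of Quantiles}

Throughout, $(X_n)_{n\in\Z}$ is a stationary real-valued process with marginal distribution function $F$, and $p\in(0,1)$ is fixed. We write $t_p:=\inf\{t:F(t)\geq p\}$ for the quantile, $F_n$ for the empirical distribution function of $X_1,\ldots,X_n$ and $\hat t_n:=F_n^{-1}(p)$ for the sample quantile. For norming constants $\sigma_n>0$, put
\begin{equation*}
W_n:=\frac{n}{\sigma_n}\big(p-F_n(t_p)\big),\qquad T_n(y):=\frac{n}{\sigma_n}\big(F_n(t_p+y)-F_n(t_p)\big).
\end{equation*}
These two quantities determine the sample quantile, because
\begin{equation}\label{switch}
\hat t_n-t_p\leq y\quad\Longleftrightarrow\quad W_n\leq T_n(y).
\end{equation}
Let $W$ be a standard normal variable with distribution function $\Phi$, let $\Rightarrow$ denote convergence in distribution, and set $g_\rho(x):=|x|^\rho\sgn(x)$ for $\rho>0$.

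For independent data and $F'(t_p)>0$, the function $T_n$ can be replaced by a deterministic linear one. This leads to the representations of Bahadur (1966) and Ghosh (1971). Smirnov (1949) found all limit laws of $\hat t_n$ for independent data with arbitrary $F$. Call a distribution function \emph{exceptional} if it takes only the values $0$, $\frac12$ and $1$. Up to translation, Smirnov's non-exceptional limits are $\Phi(d_+g_\rho(x))$ for $x>0$ and $\Phi(d_-g_\rho(x))$ for $x<0$, with $d_\pm\in(0,\infty]$ not both infinite.

Watts, Rootz\'en and Leadbetter (1982) and Cheng (1985) obtained limit theorems for order statistics of variable rank from stationary sequences under suitable dependence restrictions. For strongly mixing data with polynomial rates and smooth $F$, there are almost sure representations (Yoshihara (1995), Wendler (2011)) and a Berry--Esseen bound (Lahiri and Sun (2009)).

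\begin{defi}
For $k\geq1$, let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_i:i\leq0)$ and $B\in\sigma(X_i:i\geq k)$. The process is strongly mixing if $\alpha(k)\to0$.
\end{defi}

The work closest to ours is Sharipov and Wendler (2013), which extends a central limit theorem of Sun and Lahiri (2006). They assume $\sum_k\alpha(k)<\infty$ and, for some $M,\rho>0$,
\begin{equation}\label{reg}
F(t_p+y)-F(t_p)=Mg_\rho(y)+o(|y|^\rho)\qquad(y\to0).
\end{equation}
Their Theorem 1 is the representation
\begin{equation}\label{SW}
\hat t_n-t_p=g_\rho^{-1}\Big(\frac{p-F_n(t_p)}{M}\Big)+o_P\big(n^{-\frac1{2\rho}}\big),
\end{equation}
and their Theorem 2 is the resulting convergence to a multiple of $g_\rho^{-1}(W)$. We drop both assumptions and keep only the central limit theorem for the indicators $\ind_{\{X_i\leq t_p\}}$, with any norming:
\begin{equation}\tag{A}\label{A}
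W_n\Rightarrow W.
\end{equation}
If $F(t_p)=p$ and $\liminf\var[\sqrt nF_n(t_p)]>0$, then \eqref{A} holds when $\sum_k\alpha(k)<\infty$ (Ibragimov (1962)), and also when $k\alpha(k)\to0$ (Merlev\`ede and Peligrad (2000)). It is compatible with arbitrarily slow mixing: for the median of a stochastic volatility model with continuous symmetric innovations independent of the volatility, the indicators are independent. We do not treat nonnormal limits of $W_n$.

This section contains the results on the representation and on the limit laws. Section 2 deals with the bootstrap, and all proofs are in Section 3. We begin with a necessary and sufficient condition for the representation.

\begin{theo}\label{theoRep}
Let $(X_n)_{n\in\Z}$ be stationary and strongly mixing with \eqref{A}. For $\rho>0$ and $a_n>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\hat t_n-t_p=a_ng_\rho^{-1}(W_n)+o_P(a_n)$;
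\item[(ii)] $(\hat t_n-t_p)/a_n\Rightarrow g_\rho^{-1}(W)$;
\item[(iii)] $T_n(a_nx)\to g_\rho(x)$ in probability for every $x\in\R$.
\end{enumerate}
\end{theo}

The main point is that (ii) implies (i). In particular, the sample quantile cannot be asymptotically normal without being asymptotically linear. Since (i) and (ii) together imply \eqref{A}, the theorem describes all strongly mixing sequences for which both the representation and the nondegenerate limit theorem hold. The next result gives a criterion in terms of bivariate distributions. It is modelled on the condition $D'$ of Leadbetter (1974).

\begin{theo}\label{theoD}
Let $(X_n)_{n\in\Z}$ be stationary and strongly mixing with \eqref{reg}. Suppose that $\sigma_n\to\infty$, $\sigma_n/n\to0$ and $(W_n)$ is tight, and put $a_n=(\sigma_n/(Mn))^{1/\rho}$. If
\begin{equation}\label{D}
\lim_{\delta\to0}\limsup_{n\to\infty}\frac{n}{\sigma_n^2}\sum_{1\leq k\leq\delta n}P\big(|X_0-t_p|\leq a_nx,\ |X_k-t_p|\leq a_nx\big)=0
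\end{equation}
for every $x>0$, then statement (i) of Theorem \ref{theoRep} holds.
\end{theo}

This contains \eqref{SW}. Indeed, for $\sigma_n=\sqrt n$ the $k$-th summand is at most $\pi_n^2+\min(\pi_n,\alpha(k))$ with $\pi_n=O(n^{-1/2})$, so summable coefficients give \eqref{D} by dominated convergence. But \eqref{D} also holds, whatever the mixing rate, if $P(|X_0-t_p|\leq y,|X_k-t_p|\leq y)=O(y^{2\rho})$ uniformly in $k\geq1$. For $\rho=1$, uniformly bounded bivariate densities suffice.

When (iii) fails, the sample quantile may still converge. To describe the limits, let $L$ be a subordinator which is allowed to jump to $+\infty$. Then $Ee^{-\lambda L(s)}=e^{-s\phi(\lambda)}$ for $\lambda>0$, with the \emph{exponent}
\begin{equation}\label{expo}
\phi(\lambda)=\lambda\Big(d+\int_0^\infty e^{-\lambda u}\nu(u)\,du\Big).
\end{equation}
Here $d\geq0$ is the drift and $\nu(u)$ is the rate of jumps larger than $u$. The \emph{tail} $\nu$ can be any nonnegative, nonincreasing, right-continuous function with $\int_0^1\nu<\infty$. We also count $\phi=\infty$ as an exponent, with $L(s)=\infty$ for all $s>0$. For a standard Brownian motion $B$ independent of $L$, put
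\begin{equation*}
h_\phi(s):=P\big(B(s)\leq L(s)\big),\qquad s>0.
\end{equation*}

\begin{defi}
An exponent is proper if it is neither $0$ nor $\infty$. It is admissible if it equals $\infty$, or if it is proper and $u^2\nu(u)$ is nondecreasing. We set $K(\phi):=\sup_{u>0}u^2\nu(u)$ and $K(\infty):=0$. A triple $(\rho,\phi_-,\phi_+)$ is admissible if $\rho>0$ and $\phi_\pm$ are admissible and not both infinite. We define
\begin{equation*}
G_{\rho,\phi_-,\phi_+}(x):=\begin{cases}h_{\phi_+}(x^{2\rho}),&x>0,\\ 1-h_{\phi_-}(|x|^{2\rho}),&x<0,\end{cases}
\end{equation*}
extended to $x=0$ by right continuity, and write $L_\pm$ for subordinators with exponents $\phi_\pm$.
\end{defi}

\begin{theo}\label{theoLaws}
Let $(X_n)_{n\in\Z}$ be stationary and strongly mixing with \eqref{A}, and let $a_n>0$.
\begin{enumerate}
\item[(a)] Suppose that $(\hat t_n-\beta_n)/a_n$ has a non-exceptional limit law for some $\beta_n\in\R$. Then $(\beta_n-t_p)/a_n$ converges, and $(\hat t_n-t_p)/a_n\Rightarrow G_{\rho,\phi_-,\phi_+}$ for a unique admissible triple. The sequence $(a_n)$ is regularly varying with index $-\frac1{2\rho}$, and
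\begin{equation}\label{rate}
K(\phi_\pm)\leq16\liminf_{n\to\infty}\frac{n\,\alpha(\lceil\sigma_n\rceil)}{\sigma_n}.
\end{equation}
\item[(b)] For an admissible triple, $(\hat t_n-t_p)/a_n\Rightarrow G_{\rho,\phi_-,\phi_+}$ if and only if, for all $x>0$ and both signs,
\begin{equation}\label{doa}
|T_n(\pm a_nx)|\Rightarrow x^{-\rho}L_\pm(x^{2\rho})\quad\text{in }[0,\infty].
\end{equation}
\end{enumerate}
\end{theo}

The exceptional limits occur already for independent data. All the other laws of Theorem \ref{theoLaws} occur as well.

\begin{theo}\label{theoEx}
Let $(\rho,\phi_-,\phi_+)$ be admissible and $0<\omega_n\to\infty$. There is a stationary, strongly mixing sequence with $t_p=0$, $F(0)=p$, independent indicators $\ind_{\{X_i\leq0\}}$ and $\alpha(n)=O(\omega_n/n)$, such that
\begin{equation*}
n^{\frac1{2\rho}}\,\hat t_n\Rightarrow G_{\rho,\phi_-,\phi_+}.
\end{equation*}
It satisfies $\alpha(n)=O(1/n)$ if both $K(\phi_\pm)$ are finite, and it is independent if both vanish. If $EL_-(1)=EL_+(1)<\infty$, it satisfies \eqref{reg}.
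\end{theo}

\begin{cor}\label{corTri}
Consider the stationary, strongly mixing sequences which satisfy \eqref{A} with $\sigma_n=\sigma\sqrt n$ for some $\sigma>0$. Up to translation, the non-exceptional limit laws of their sample quantiles are exactly the laws $G_{\rho,\phi_-,\phi_+}$ with an admissible triple and
\begin{enumerate}
\item $K(\phi_\pm)=0$, among the sequences with $\liminf n\alpha(n)=0$;
\item $K(\phi_\pm)<\infty$, among the sequences with $\alpha(n)=O(1/n)$;
\item no further restriction, among the sequences with $\alpha(n)=O(\omega_n/n)$, however slowly $\omega_n\to\infty$.
\end{enumerate}
\end{cor}

The first class consists of Smirnov's laws. An example from the second is $\rho=1$, $d=0$, $\nu(u)=\min(1,u^{-2})$ on both sides. Here $F'(t_p)>0$, the indicators are independent and $\alpha(n)=O(1/n)$, yet $\sqrt n(\hat t_n-t_p)$ converges to a nonnormal law. The third class contains the Laplace distribution, which corresponds to $\rho=\frac12$ and $\phi_\pm\equiv1$.

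\section{Consistency of the Block Bootstrap}

We use the circular block bootstrap of Politis and Romano (1992). Place $X_1,\ldots,X_n$ on a circle, draw $b=\lfloor n/l\rfloor$ of the $n$ arcs of length $l=l_n$ independently and uniformly, and join them to a sample of size $bl$. Let $F_n^\star$ and $\hat t_n^\star$ be its empirical distribution function and its $p$-quantile. The symbols $P^\star$, $E^\star$, $\var^\star$ refer to the conditional law given the data, and $o_P$ to the joint law. Weak consistency means that
\begin{equation}\label{cons}
\sup_{t\in\R}\big|P^\star(\hat t_n^\star-\hat t_n\leq t)-P(\hat t_n-t_p\leq t)\big|\to0\quad\text{in probability}.
\end{equation}

For independent data, the link between \eqref{cons} and asymptotic normality in nonregular cases was studied by Knight (1998). Sun and Lahiri (2006) and Kuffner, Lee and Young (2017) treat block bootstraps for smooth $F$ and polynomial mixing rates. Under \eqref{reg}, $\sum_k\alpha(k)<\infty$ and a positive limiting variance, Sharipov and Wendler (2013) showed that \eqref{cons} holds for $\rho=1$ and fails for $\rho\neq1$. We require only that the bootstrap works for $F_n(t_p)$. With $W_n^\star:=\frac n{\sigma_n}(F_n(t_p)-F_n^\star(t_p))$, this reads
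\begin{equation}\tag{A$^\star$}\label{As}
\sup_{x\in\R}\big|P^\star(W_n^\star\leq x)-\Phi(x)\big|\to0\quad\text{in probability}.
\end{equation}
The representation then passes from the sample to the bootstrap sample.

\begin{theo}\label{theoBootRep}
Let $(X_n)_{n\in\Z}$ be stationary and strongly mixing, and assume \eqref{A}, \eqref{As} and $l/n\to0$. If the equivalent statements of Theorem \ref{theoRep} hold, then
\begin{equation*}
\hat t_n^\star-t_p=a_ng_\rho^{-1}(W_n+W_n^\star)+o_P(a_n).
\end{equation*}
\end{theo}

In the following characterization, we do not assume beforehand that $\hat t_n$ has a limit law.

\begin{theo}\label{theoBoot}
Let $(X_n)_{n\in\Z}$ be stationary and strongly mixing, and assume \eqref{A}, \eqref{As} and $l/n\to0$. Then \eqref{cons} holds if and only if $(\hat t_n-t_p)/a_n\Rightarrow W$ for some $a_n>0$.
\end{theo}

Radulovi\'c (1996) showed that for means of strongly mixing data, the central limit theorem with variance norming implies its bootstrap version. His argument yields \eqref{As}, and so we obtain the analogue for quantiles together with its converse.

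\begin{cor}\label{corBoot}
Let $(X_n)_{n\in\Z}$ be stationary and strongly mixing. Suppose that $\var[\sqrt nF_n(t_p)]\to\sigma^2\in(0,\infty)$ and that \eqref{A} holds with $\sigma_n=\sigma\sqrt n$. If $(\hat t_n-t_p)/a_n\Rightarrow W$ for some $a_n>0$, then \eqref{cons} holds for all block lengths with $l\to\infty$ and $l/n\to0$. Otherwise it holds for none of them.
\end{cor}

\section{Proofs}

We may and do take $t_p=0$. Let $S_m:=m(p-F_m(0))$ and $S_0:=0$.

Mixing is used mainly through the following standard inequality. Let $f$ be a bounded, measurable, complex function with $\operatorname{Re}f\leq0$, and let $\Lambda(m)=E\exp(\sum_{i=1}^mf(X_i))$. Then for all integers $q\geq1$ and $m_1,\ldots,m_j\geq0$,
\begin{equation}\label{fact}
\big|\Lambda(m_1+\ldots+m_j)-\Lambda(m_1)\cdots\Lambda(m_j)\big|\leq j\big(16\alpha(q)+2q\|f\|_\infty\big).
\end{equation}
For $j=2$, omit the last $\min(q,m_1)$ summands of the first block, use $|e^z-e^{z'}|\leq|z-z'|$ on the left half-plane, and apply the covariance inequality for bounded complex variables. The general case follows by induction.

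We need three lemmas for the results of Section 1. Note that $h_0\equiv\frac12$ and $h_\infty\equiv1$.

\begin{lem}\label{lemH}
For a proper exponent $\phi$, let $c(\phi):=\sup_{\lambda>0}(\phi(\lambda)-\lambda^2/2)$ and $J_\phi:=-\log(1-h_\phi)$.
\begin{enumerate}
\item[(a)] The function $h_\phi$ is continuous with values in $(\frac12,1)$, and $0<c(\phi)<\infty$.
\item[(b)] For every $\epsilon>0$ there is a constant $C_\epsilon$, depending neither on $\phi$ nor on $s$, such that
\begin{equation*}
s\,c(\phi)\leq J_\phi(s)\leq(1+\epsilon)s\,c(\phi)+C_\epsilon.
\end{equation*}
In particular, $h_\phi(s)\to1$ as $s\to\infty$.
\item[(c)] Distinct exponents, proper or not, have distinct functions $h_\phi$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $h_\phi(s)=E\Phi(L(s)/\sqrt s)$. The process $L$ is stochastically continuous in $[0,\infty]$, and both $\{L(s)>0\}$ and $\{L(s)<\infty\}$ have positive probability. The claim on $c(\phi)$ follows from the bounds
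\begin{equation}\label{conc}
\min(1,\lambda)\phi(1)\leq\phi(\lambda)\leq\max(1,\lambda)\phi(1),
\end{equation}
which hold because $\phi$ is nonnegative, nondecreasing and concave.

(b) The exponent $\tilde\phi(\lambda)=s\phi(\lambda/\sqrt s)$ satisfies $h_{\tilde\phi}(1)=h_\phi(s)$ and $c(\tilde\phi)=sc(\phi)$. So we may take $s=1$, and we write $c=c(\phi)$, $L=L(1)$. The lower bound follows from $P(B(1)>L)\leq Ee^{\lambda(B(1)-L)}$.

If $\phi$ is constant, then $J_\phi(1)=c+\log2$. Otherwise the supremum $c$ is attained at a point $\lambda>0$ with $\phi'(\lambda)=\lambda$, and we use Cram\'er's change of measure. Under the measure $\tilde P$ with density $e^{\phi(\lambda)-\lambda L}$, the variable $L$ has mean $\lambda$ and variance $-\phi''(\lambda)$. Integrating $1-e^{-z}\geq(z+z^2/2)e^{-z}$ with $z=\lambda u$ against the L\'evy measure gives $\phi(\lambda)\geq\lambda\phi'(\lambda)-\lambda^2\phi''(\lambda)/2$. This means
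\begin{equation*}
\lambda^2+\var_{\tilde P}[\lambda L]\leq2c.
\end{equation*}
Let $0<\delta\leq1$ and $A=\{\lambda^2-\sqrt{8c/\delta}\leq\lambda L\leq(1+\delta)\lambda^2\}$. By the inequalities of Markov and Chebyshev, $\tilde P(A)\geq\frac\delta2-\frac\delta4$. Hence
\begin{equation*}
P(A)\geq\frac\delta4\exp\Big(\frac{\lambda^2}2-c-\sqrt{8c/\delta}\Big).
\end{equation*}
Moreover, $P(B(1)>L)\geq P(A)P(W>(1+\delta)\lambda)$, and $P(W>a)\geq(2\pi)^{-1/2}e^{-(a+1)^2/2}$ for $a\geq0$. Therefore
\begin{equation*}
J_\phi(1)\leq(1+3\delta)c+\sqrt{8c/\delta}+\sqrt{8c}+\log\big(4\sqrt{2\pi e}/\delta\big),
\end{equation*}
which gives the upper bound.

(c) By (a), it suffices to recover a proper $\phi$ from $h_\phi$. Let $\kappa=\phi(0+)$, let $L^0$ be a subordinator with exponent $\phi-\kappa$ independent of $B$, and put $Z=B-L^0$. Then $1-h_\phi(s)=e^{-\kappa s}P(Z(s)>0)$. For $q>0$, let $\eta(q)$ be the unique positive solution of $\lambda^2/2-\phi(\lambda)=q$. The L\'evy process $Z$ has no positive jumps. Its first passage times $\tau_x$ over the levels $x>0$ therefore satisfy
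\begin{equation*}
Ee^{-(q+\kappa)\tau_x}=e^{-x\eta(q)}\quad\text{and}\quad sP(\tau_x\in ds)\,dx=xP(Z(s)\in dx)\,ds.
\end{equation*}
The second formula is Kendall's identity; for both, see Bertoin (1996), Chapter VII, Theorem 1 and Corollary 3. It follows that
\begin{equation*}
\int_0^\infty e^{-qs}(1-h_\phi(s))\,ds=\int_0^\infty E\big[\tau_xe^{-(q+\kappa)\tau_x};\tau_x<\infty\big]\frac{dx}x=\frac{\eta'(q)}{\eta(q)}.
\end{equation*}
So $h_\phi$ determines $\eta$ up to a constant factor. By \eqref{conc}, $\eta(q)\sim\sqrt{2q}$ as $q\to\infty$, which fixes the factor. Now $\phi(\eta(q))=\eta(q)^2/2-q$ determines $\phi$ on a half-line, and hence everywhere by analyticity.
\end{proof}

Given real numbers $y_n$, let $I_n$ be the interval $(\min(0,y_n),\max(0,y_n)]$ and let $N_{n,m}$ be the number of $i\in\{1,\ldots,m\}$ with $X_i\in I_n$. Thus $|T_n(y_n)|=N_{n,n}/\sigma_n$. The blocking argument in the next lemma is of the kind used for exceedance counts by Hsing, H\"usler and Leadbetter (1988).

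\begin{lem}\label{lemSub}
Assume strong mixing and \eqref{A}. There are integers $k_n\to\infty$ and $r_n=\lfloor n/k_n\rfloor$ with the following property. For every sequence $(y_n)$ and every subsequence of $\N$, there are an exponent $\phi$ and a further subsequence along which
\begin{enumerate}
\item[(a)] $(S_m,N_{n,m})/\sigma_n\Rightarrow(B(s),L(s))$ in $\R\times[0,\infty]$ whenever $m=m_n$ satisfies $m/n\to s\in(0,\infty)$, where $L$ has exponent $\phi$ and is independent of $B$;
\item[(b)] if $\phi\neq\infty$, then $k_nP(N_{n,r_n}>u\sigma_n)\to\nu(u)$ at all continuity points $u$ of its tail $\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
We first derive the regular variation of $(\sigma_n)$, a fact going back to Ibragimov (1962). Since $S_n$ takes values in a translate of $\Z$, \eqref{A} forces $\sigma_n\to\infty$. Put $\sigma_0=0$. Applying \eqref{fact} to characteristic functions shows that $S_{m+m'}/(\sigma_m^2+\sigma_{m'}^2)^{1/2}\Rightarrow W$ as $m+m'\to\infty$. So $\sigma_{m+m'}^2\sim\sigma_m^2+\sigma_{m'}^2$. Consequently $\max_{m\leq n}\sigma_m\sim\sigma_n$, and $\sigma_{jr}^2\sim j\sigma_r^2$ as $r\to\infty$ for fixed $j$. Let $m/n\to s\in[0,\infty)$. Enclosing $m$ and $n$ between multiples of $\lfloor n/k\rfloor$, and letting first $n$ and then $k$ tend to infinity, we get $\sigma_m^2/\sigma_n^2\to s$. Therefore
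\begin{equation}\label{Sm}
S_m/\sigma_n\Rightarrow B(s)\quad\text{if }m/n\to s\in[0,\infty).
\end{equation}

Choose $k_n\to\infty$ with $k_n/n\to0$ and $k_n(\alpha(\lceil\sqrt{\sigma_n}\rceil)+\sigma_n^{-1/2})\to0$. For $\theta\in\R$ and $\lambda\geq0$, put
\begin{equation*}
\Lambda_n(m)=E\exp\big((\mathrm i\theta S_m-\lambda N_{n,m})/\sigma_n\big).
\end{equation*}
If $m/n\to s\in(0,\infty)$, then $j:=\lfloor m/r_n\rfloor\sim sk_n$, and \eqref{fact} gives
\begin{equation}\label{power}
\Lambda_n(m)=\Lambda_n(r_n)^j\Lambda_n(m-jr_n)+o(1).
\end{equation}
Let $U_n=S_{r_n}/\sigma_n$ and $V_n=N_{n,r_n}/\sigma_n$. By \eqref{Sm} and \eqref{power} with $m=k_nr_n$ and $\lambda=0$, the sum of $k_n$ independent copies of $U_n$ converges in distribution to $W$. The classical theory of triangular arrays (Feller (1971), Chapter XVII) then yields
\begin{equation}\label{array}
k_n(1-Ee^{\mathrm i\theta U_n})\to\theta^2/2,\qquad k_nP(|U_n|>\delta)\to0\quad\text{for all }\delta>0.
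\end{equation}
Put $\nu_n(u)=k_nP(V_n>u)$ and
\begin{equation*}
\phi_n(\lambda)=k_n(1-Ee^{-\lambda V_n})=\lambda\int_0^\infty e^{-\lambda u}\nu_n(u)\,du.
\end{equation*}
Along a further subsequence, $\phi_n(1)$ tends to infinity or is bounded. In the first case, \eqref{power} with $\theta=0$, $\lambda=1$ shows that $N_{n,m}/\sigma_n\to\infty$ in probability. Then (a) holds with $\phi=\infty$.

In the second case, $\nu_n(u)\leq\phi_n(1)/(1-e^{-u})$ and $\int_0^1\nu_n\leq e\phi_n(1)$. By Helly's theorem and Fatou's lemma, we may assume that $\nu_n\to\nu$ at the continuity points of a tail $\nu$, and that $\int_0^1\nu_n\to d+\int_0^1\nu$ with $d\geq0$. This gives (b), and $\phi_n\to\phi$ with $\phi$ as in \eqref{expo}. For $\lambda,\delta>0$,
\begin{equation*}
k_nE\big[|1-e^{\mathrm i\theta U_n}|(1-e^{-\lambda V_n})\big]\leq|\theta|\delta\phi_n(\lambda)+2k_nP(|U_n|>\delta),
\end{equation*}
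so the left side tends to $0$ by \eqref{array}. It follows that $k_n(1-\Lambda_n(r_n))\to\theta^2/2+\phi(\lambda)$. Furthermore, $\Lambda_n(m-jr_n)\to1$, by \eqref{Sm} and because $V_n\to0$ in probability. Hence $\Lambda_n(m)\to e^{-s\theta^2/2-s\phi(\lambda)}$ for all $\theta\in\R$ and $\lambda>0$. These limits determine the restriction to $\R\times[0,\infty)$ of any limit law of the tight sequence $(S_m,N_{n,m})/\sigma_n$. The first marginal, known from \eqref{Sm}, determines the rest.
\end{proof}

We call any $\phi$ arising in this way a \emph{limit exponent} of $(y_n)$. We may always assume that $y_n$ has constant sign along the subsequence. As $P(B(s)=\pm L(s))=0$, relation \eqref{switch} shows that along it
\begin{equation}\label{key}
P(\hat t_m\leq y_n)\to\begin{cases}h_\phi(s)&\text{if }y_n\geq0,\\1-h_\phi(s)&\text{if }y_n\leq0,\end{cases}\qquad\text{whenever }\frac mn\to s\in(0,\infty).
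\end{equation}
If $(y_n)$ has only one limit exponent, then (a) and (b) of Lemma \ref{lemSub} hold along the full sequence.

\begin{lem}\label{lemTypes}
Assume strong mixing and \eqref{A}, and let $(\hat t_n-\beta_n)/a_n\Rightarrow G$ with $G$ non-exceptional. Then $\beta_n/a_n$ converges. If $\beta_n=0$, there are a unique $\rho>0$ and unique exponents $\phi_\pm$ with $G=G_{\rho,\phi_-,\phi_+}$. The exponents are nonzero and not both infinite, and
\begin{enumerate}
\item[(a)] $a_n/a_m\to s^{1/(2\rho)}$ whenever $m/n\to s\in(0,\infty)$;
\item[(b)] for $x>0$, the only limit exponent of $(\pm a_nx)$ is $\lambda\mapsto x^{2\rho}\phi_\pm(\lambda x^{-\rho})$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $G_n$ be the distribution function of $(\hat t_n-\beta_n)/a_n$. There is a continuity point $x_0$ of $G$ with $G(x_0)\notin\{0,\frac12,1\}$. The proof uses the process only through \eqref{key}, which is symmetric under reflection. So we may assume $\frac12<G(x_0)<1$.

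\emph{Step 1: the centering.} Let $[\mu_1,\mu_2]$ be the set of medians of $G$, so that $x_0>\mu_2$. Suppose that $\mu_1<\mu_2$. Pass to a subsequence along which $(a_nx_0+\beta_n)$ has a limit exponent $\phi$. By \eqref{key} with $s=1$, $\phi$ is proper and $a_nx_0+\beta_n>0$ eventually. Choose an integer $s$ with $h_\phi(s)>G(x_0)$, and put
\begin{equation*}
A_n(x)=(a_nx+\beta_n-\beta_{sn})/a_{sn}.
\end{equation*}
For $\mu_1<x<\mu_2$ we have $G_n(x)\to\frac12$, so every limit exponent of $(a_nx+\beta_n)$ is $0$. Then \eqref{key} gives $G_{sn}(A_n(x))\to\frac12$, and all limit points of $A_n(x)$ lie in $[\mu_1,\mu_2]$. Along a further subsequence, $A_n$ therefore converges to a nondecreasing affine map $A$ which sends $[\mu_1,\mu_2]$ into itself. Its slope is at most $1$, so $A(x_0)\leq x_0$. This gives $h_\phi(s)=\lim G_{sn}(A_n(x_0))\leq G(x_0)$, a contradiction.

Thus the median is unique. Since $G_n(-\beta_n/a_n)=P(W_n\leq0)\to\frac12$, the sequence $-\beta_n/a_n$ converges to it. From now on let $\beta_n=0$. Then $x_0>0$, and $G>\frac12$ on $(0,\infty)$.

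\emph{Step 2: $G<1$ everywhere.} Suppose that $x^*=\sup\{x:G(x)<1\}$ is finite. Choose continuity points $x_1,x_2\in(x_0,x^*)$ with $x_1x_2/x_0>x^*$. Along a common subsequence, $(a_nx_0)$ and $(a_nx_2)$ have limit exponents $\phi$ and $\tilde\phi$, and both are proper. Choose an integer $s$ with $h_\phi(s)>G(x_1)$. By \eqref{key}, $a_nx_0>a_{sn}x_1$ eventually along the subsequence. Hence $a_nx_2>a_{sn}x_1x_2/x_0$, and so $h_{\tilde\phi}(s)=1$. This contradicts Lemma \ref{lemH}(a).

\emph{Step 3: the scaling.} The function $H=-\log(1-G)$ is finite, nondecreasing and right-continuous, and it tends to infinity. Let $m/n\to s\in(0,\infty)$, and let $a_n/a_m\to\theta\in[0,\infty]$ along a subsequence. For each continuity point $x>0$ of $G$, a further subsequence gives a proper limit exponent $\phi_x$ of $(a_nx)$ with
\begin{equation*}
J_{\phi_x}(1)=H(x),\qquad h_{\phi_x}(s)=\lim G_m(xa_n/a_m).
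\end{equation*}
Since the bounds of Lemma \ref{lemH}(b) are uniform in the exponent, $J_{\phi_x}(s)/H(x)\to s$ as $x\to\infty$. If $\theta=\infty$, we would have $h_{\phi_x}(s)=1$. If $\theta=0$, we would have $J_{\phi_x}(s)\leq H(1)$ for all $x$. So $0<\theta<\infty$, and $J_{\phi_x}(s)=H(\theta x)$ for all but countably many $x$. By right continuity,
\begin{equation}\label{Hratio}
H(\theta x)/H(x)\to s\qquad(x\to\infty).
\end{equation}
Apply this first with $s=2$ and one corresponding limit point $\theta_0$. Then $\theta_0>1$, and by monotonicity $\log H(x)/\log x\to2\rho:=\log2/\log\theta_0$. For any other pair $(s,\theta)$, iterating \eqref{Hratio} now gives $\theta^{2\rho}=s$. This proves (a).

\emph{Step 4: the exponents.} Let $x>0$, and let $\phi_x$ be any limit exponent of $(a_nx)$. By (a) and \eqref{key},
\begin{equation*}
h_{\phi_x}(s)=G(xs^{1/(2\rho)})
\end{equation*}
for all but countably many $s>0$. The identity extends to all $s$, as $h_{\phi_x}$ is continuous and $G$ is monotone. By Lemma \ref{lemH}(c), $\phi_x$ does not depend on the subsequence. Put $\phi_+=\phi_1$. The exponent $\lambda\mapsto x^{2\rho}\phi_+(\lambda x^{-\rho})$ has the $h$-function $h_{\phi_+}(x^{2\rho}s)=G(xs^{1/(2\rho)})$, so it equals $\phi_x$. The same argument for $(-a_nx)$ defines $\phi_-$. This proves (b) and $G=G_{\rho,\phi_-,\phi_+}$.

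In any such representation of $G$, $\phi_+$ is proper, and $\phi_-\neq0$ because $G(-\infty)=0$. Lemma \ref{lemH}(b) gives $H(x)\sim c(\phi_+)x^{2\rho}$, so $G$ determines $\rho$. By Lemma \ref{lemH}(c), it then determines $\phi_\pm$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoRep}]
By \eqref{A}, (i) implies (ii). The limit in (ii) has the distribution function $\Phi\circ g_\rho=G_{\rho,\phi,\phi}$ with $\phi(\lambda)=\lambda$. By Lemma \ref{lemTypes}, the only limit exponent of $(\pm a_nx)$ is then $\lambda\mapsto x^\rho\lambda$. Lemma \ref{lemSub}(a) gives $|T_n(\pm a_nx)|\to x^\rho$ in probability, which is (iii).

The remaining implication is essentially the argument of Ghosh (1971), and it uses only the tightness of $(W_n)$. By monotonicity, the convergence in (iii) is locally uniform in probability. For $\epsilon>0$, the variables $x_n^\pm=g_\rho^{-1}(W_n)\pm\epsilon$ are tight. Hence $T_n(a_nx_n^-)<W_n\leq T_n(a_nx_n^+)$ with probability tending to one. By \eqref{switch}, this event equals $\{x_n^-<\hat t_n/a_n\leq x_n^+\}$, and (i) follows.
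\end{proof}

\begin{proof}[Proof of Theorem \ref{theoD}]
By the last paragraph, it suffices to verify (iii). Let $y_n=\pm a_nx$ with $x>0$. By \eqref{reg}, $EN_{n,n}/\sigma_n\to x^\rho$. Fix $k\in\N$ and write $n=m_1+\ldots+m_k$ with $m_j\leq\lceil n/k\rceil$. Let $Z_n$ be a sum of independent variables distributed as $N_{n,m_j}/\sigma_n$, $j=1,\ldots,k$. By \eqref{fact}, $Ee^{-\lambda|T_n(y_n)|}-Ee^{-\lambda Z_n}\to0$ for $\lambda>0$. Moreover, $EZ_n\to x^\rho$ and
\begin{equation*}
\var Z_n\leq\frac{EN_{n,n}}{\sigma_n^2}+\frac{2n}{\sigma_n^2}\sum_{1\leq i\leq n/k}P(X_0\in I_n,X_i\in I_n).
\end{equation*}
Letting $n\to\infty$ and then $k\to\infty$, we obtain from \eqref{D} that $Ee^{-\lambda|T_n(y_n)|}\to e^{-\lambda x^\rho}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoLaws}]
(b) By Lemma \ref{lemSub}(a), condition \eqref{doa} is equivalent to statement (b) of Lemma \ref{lemTypes}. So it is necessary. It is sufficient by \eqref{key} with $s=1$.

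(a) In view of Lemma \ref{lemTypes}, only admissibility and \eqref{rate} remain to be shown. We treat $\phi_+$, the other side being the same, and may assume that it is proper with tail $\nu$. The limit exponent of $y_n=a_nx$ has the tail
\begin{equation*}
\nu_x(u)=x^{2\rho}\nu(x^\rho u).
\end{equation*}
The counts $N_{n,r_n}$ are nondecreasing in $x$. By Lemma \ref{lemSub}(b) and right continuity, so is $\nu_x(u)$ for every $u>0$. For $u=1$, this says that $\phi_+$ is admissible.

For \eqref{rate} we use a stopping argument in the manner of Hoffmann-J{\o}rgensen (1974). Let $q=\lceil\sigma_n\rceil$ and $r=r_n$, and let $\tau$ be the first $j$ with $N_{n,jq}>q$. If $N_{n,r}>4q$, then $\tau$ is finite and $N_{n,(\tau+1)q}\leq3q$. Consequently $(\tau+1)q<r$ and $N_{n,r}-N_{n,(\tau+1)q}>q$. The event $\{\tau=j\}$ depends only on $X_1,\ldots,X_{jq}$. Hence
\begin{align*}
P(N_{n,r}>4q)&\leq\sum_{j\geq1:\,(j+1)q<r}\big(P(\tau=j)P(N_{n,r}>q)+\alpha(q)\big)\\
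&\leq P(N_{n,r}>q)^2+\frac rq\alpha(q).
\end{align*}
Multiply by $k_n$ and note that $k_nP(N_{n,r}>q)$ is bounded. If $\ell$ denotes the lower limit in \eqref{rate}, we obtain $\nu_x(u)\leq\ell$ for all $u>4$ and $x>0$. Thus $K(\phi_+)=\sup_xu^2\nu_x(u)\leq u^2\ell$, and we let $u\downarrow4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoEx}]
Applying $g_\rho^{-1}$ to the observations reduces the claim to $\rho=1$. For an admissible exponent $\phi$ with subordinator $L$, we first construct a positive stationary sequence $(Y_i)$ with the required mixing rate such that, for $x>0$ and $y=x/\sqrt n$,
\begin{equation}\label{Ycount}
y\sum_{i=1}^n\ind_{\{Y_i\leq y\}}\Rightarrow L(x^2).
\end{equation}
For $\phi=\infty$, take independent variables with $P(Y_i\leq y)=\sqrt y$ on $[0,1]$. For proper $\phi$ we use a moving minimum, a type of process familiar from extreme value theory.

As $\nu$ is nonincreasing and $u^2\nu(u)$ is nondecreasing, $\nu$ is continuous. Also, $u^2\nu(u)\leq u\int_0^u\nu\to0$ as $u\to0$. Put $w_j=K(\phi)$ if this is finite, and $w_j=\inf_{i\geq1}\omega_i\max(1,(j/i)^{1/4})$ otherwise. In both cases $w_j\to K(\phi)$, $w_j=O(\omega_j)$, and $w_jj^{-1/4}$ is nonincreasing. So $q_j:=\min(1,w_j/j^2)$ is nonincreasing, and
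\begin{equation}\label{qtail}
\sum_{j\geq n}q_j\leq3w_n/n=O(n^{-3/4}).
\end{equation}
The functions $\pi_j(y):=\min(q_j,y^2\nu(jy))$ are nonincreasing in $j$. They are continuous and nondecreasing in $y$, with limit $0$ as $y\to0$. With independent variables $U_i,V_i$, $i\in\Z$, uniform on $(0,1)$, define
\begin{equation*}
Z_i(y)=\ind_{\{U_i\leq dy\}}+\sum_{j\geq1}\ind_{\{V_{i-j}\leq\pi_j(y)\}},\qquad Y_i=\min\big(1,\inf\{y>0:Z_i(y)\geq1\}\big).
\end{equation*}
Almost surely, $V_{i-j}\leq q_j$ for only finitely many $j$. Hence $Y_i>0$, the law of $Y_i$ has no atom in $(0,1)$, and $\{Y_i\leq y\}=\{Z_i(y)\geq1\}$ almost surely for $0<y<1$.

To bound the mixing coefficients, delete all terms involving some $V_k$, $k\leq0$, from the definition of $(Y_i)_{i\geq n}$. The resulting sequence is independent of $(Y_i)_{i\leq0}$. It agrees with $(Y_i)_{i\geq n}$ unless $V_k\leq q_{n-k}$ for some $k\leq0$. By \eqref{qtail}, the $n$-th mixing coefficient of $(Y_i)$ is therefore at most $6w_n/n$.

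Next we prove \eqref{Ycount}. As $y\to0$,
\begin{equation*}
EZ_0(y)\leq dy+y\int_0^1\nu+\sum_{j>1/y}q_j=O(y^{3/4}).
\end{equation*}
Since $Z_0(y)$ is a sum of independent indicators,
\begin{equation}\label{overlap}
E\big|Z_0(y)-\ind_{\{Y_0\leq y\}}\big|\leq E\big[Z_0(y)(Z_0(y)-1)\big]\leq(EZ_0(y))^2=O(y^{3/2}).
\end{equation}
So we may replace the indicators in \eqref{Ycount} by $Z_i(y)$. Put
\begin{equation*}
D_k=\sum_{j\geq1}\ind_{\{V_k\leq\pi_j(y)\}},\qquad R_m=\sum_{k\leq m}\ \sum_{j>m-k}\ind_{\{V_k\leq q_j\}}.
\end{equation*}
By the Borel--Cantelli lemma, $R_m$ is almost surely finite, and its law does not depend on $m$. Thus
\begin{equation*}
\Big|\sum_{i=1}^nZ_i(y)-\sum_{k=1}^n\big(\ind_{\{U_k\leq dy\}}+D_k\big)\Big|\leq R_0+R_n=O_P(1).
\end{equation*}
We have $P(D_k\geq j)=\pi_j(y)$. The function $u\mapsto y^{-2}\pi_{\lceil u/y\rceil}(y)$ is bounded by $\nu(u)$, and it converges to $\min(K(\phi)u^{-2},\nu(u))=\nu(u)$. By dominated convergence,
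\begin{equation*}
\frac{1-Ee^{-\lambda yD_k}}{y^2}=\lambda\int_0^\infty e^{-\lambda u}\,\frac{\pi_{\lceil u/y\rceil}(y)}{y^2}\,du\to\phi(\lambda)-d\lambda.
\end{equation*}
So the independent variables $y(\ind_{\{U_k\leq dy\}}+D_k)$ have the Laplace transform $1-y^2\phi(\lambda)+o(y^2)$. As $ny^2=x^2$, \eqref{Ycount} follows. If $EL(1)=d+\int_0^\infty\nu$ is finite, the same domination and \eqref{overlap} give
\begin{equation}\label{Ymarg}
P(Y_0\leq y)/y\to EL(1)\qquad(y\to0).
\end{equation}

Now let $\sigma=\sqrt{p(1-p)}$. Construct $(Y_i^+)$ for the subordinator $\frac\sigma{1-p}L_+$ and $(Y_i^-)$ for $\frac\sigma pL_-$; their exponents are again admissible. Let $(\xi_i)$ be independent Bernoulli variables with mean $p$, and take the three sequences independent. Put $X_i=-Y_i^-$ if $\xi_i=1$, and $X_i=Y_i^+$ otherwise. The deletion argument, applied to both $Y$-sequences at once, gives the asserted mixing rates. By \eqref{Ycount}, $P(Y_0^-\leq y)>0$ for all $y>0$, so $t_p=0$. As $\ind_{\{X_i\leq0\}}=\xi_i$, \eqref{A} holds with $\sigma_n=\sigma\sqrt n$.

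The numbers of observations in $(0,y]$ and in $(-y,0]$ arise from the counts in \eqref{Ycount} by independent thinning, with retention probabilities $1-p$ and $p$. Hence $|T_n(\pm x/\sqrt n)|\Rightarrow x^{-1}L_\pm(x^2)$. By \eqref{key}, $P(\sqrt n\,\hat t_n\leq x)\to G_{1,\phi_-,\phi_+}(x)$ for all $x\neq0$. Together with Lemma \ref{lemH}, this also shows that $G_{1,\phi_-,\phi_+}$ is a distribution function. Finally, if $EL_-(1)=EL_+(1)<\infty$, then \eqref{Ymarg} gives \eqref{reg} with $M=\sigma EL_+(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corTri}]
Every large integer has the form $\lceil\sigma\sqrt n\rceil$. So the right side of \eqref{rate} equals $16\sigma^{-2}\liminf k\alpha(k)$, and Theorems \ref{theoLaws} and \ref{theoEx} apply.
\end{proof}

For the bootstrap, let $T_n^\star(y):=\frac n{\sigma_n}(F_n^\star(y)-F_n^\star(0))$. As in \eqref{switch},
\begin{equation}\label{switchs}
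\hat t_n^\star\leq y\quad\Longleftrightarrow\quad W_n+W_n^\star\leq T_n^\star(y).
\end{equation}

\begin{lem}\label{lemBoot}
Assume strong mixing, \eqref{A} and $l/n\to0$. If $T_n(y_n)\to w\in\R$ in probability, then $T_n^\star(y_n)=w+o_P(1)$.
\end{lem}

\begin{proof}
The only limit exponent of $(y_n)$ is $\lambda\mapsto|w|\lambda$. By Lemma \ref{lemSub}, $N_{n,\lfloor ns\rfloor}/\sigma_n\to|w|s$ in probability for each $s$. By monotonicity, this is uniform in $s\in[0,1]$. So the largest number $\Delta_n$ of observations in $I_n$ within one circular block is $o_P(\sigma_n)$. The corresponding number for a resampled block has conditional mean $lN_{n,n}/n$ and conditional second moment at most $\Delta_nlN_{n,n}/n$. Hence $E^\star T_n^\star(y_n)=T_n(y_n)$ and
\begin{equation*}
\var^\star[T_n^\star(y_n)]\leq\frac n{bl}\,\frac{\Delta_n}{\sigma_n}\,|T_n(y_n)|=o_P(1).\qedhere
\end{equation*}
\end{proof}

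\begin{proof}[Proof of Theorem \ref{theoBootRep}]
By Lemma \ref{lemBoot}, statement (iii) holds for $T_n^\star$. The sequence $(W_n+W_n^\star)$ is tight. So the proof that (iii) implies (i) applies, with \eqref{switchs} in place of \eqref{switch}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoBoot}]
If $\hat t_n/a_n\Rightarrow W$, then Theorems \ref{theoRep} and \ref{theoBootRep} give $(\hat t_n^\star-\hat t_n)/a_n=W_n^\star+o_P(1)$. Now \eqref{cons} follows from \eqref{As} and the continuity of $\Phi$.

Conversely, assume \eqref{cons}. For $y,w\in\R$, define
\begin{equation*}
\gamma_n(y)=\Phi^{-1}\big(P(\hat t_n\leq y)\big)\in[-\infty,\infty],\qquad Q_n(w)=\min\{y:\gamma_n(y)\geq w\}.
\end{equation*}
We will show that $Q_n$ approximately solves Cauchy's functional equation. As \eqref{cons} is uniform in $t$, we may insert $t=y_n-\hat t_n$. This gives, for every sequence $(y_n)$,
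\begin{equation}\label{b1}
P^\star(\hat t_n^\star\leq y_n)=\Phi\big(\gamma_n(y_n-\hat t_n)\big)+o_P(1).
\end{equation}
For $y_n=0$, the left side is $\Phi(-W_n)+o_P(1)$, by \eqref{switchs} and \eqref{As}. Since $(W_n)$ is tight,
\begin{equation}\label{b2}
-\gamma_n(-\hat t_n)=W_n+o_P(1).
\end{equation}

Fix $w\in\R$ and let $y_n=Q_n(w)$. The function $\gamma_n$ takes no value in $[w,\gamma_n(y_n))$, whereas $\gamma_n(-\hat t_n)\Rightarrow W$. Hence $\gamma_n(y_n)\to w$, that is, $P(\hat t_n\leq y_n)\to\Phi(w)$. With $c_n=-\gamma_n(-y_n)$, monotonicity gives
\begin{equation*}
\{-\gamma_n(-\hat t_n)<c_n\}\subset\{\hat t_n\leq y_n\}\subset\{-\gamma_n(-\hat t_n)\leq c_n\}.
\end{equation*}
Comparing probabilities, we find $c_n\to w$. So by \eqref{b2},
\begin{equation}\label{b3}
P\big(\{\hat t_n\leq Q_n(w)\}\,\triangle\,\{W_n\leq w\}\big)\to0.
\end{equation}
By Lemma \ref{lemSub}, every subsequence has a further one along which $(W_n,T_n(y_n))\Rightarrow(W,T)$, where $T$ takes values in $[-\infty,\infty]$ and is independent of $W$. From \eqref{switch} and \eqref{b3} we get $E|\Phi(T)-\Phi(w)|=0$. Thus $T_n(y_n)\to w$ in probability. Lemma \ref{lemBoot}, \eqref{switchs} and \eqref{As} now give $P^\star(\hat t_n^\star\leq y_n)=\Phi(w-W_n)+o_P(1)$. By \eqref{b1},
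\begin{equation}\label{b4}
\gamma_n\big(Q_n(w)-\hat t_n\big)=w-W_n+o_P(1).
\end{equation}

Fix $u,v\in\R$ and $\epsilon>0$. The probability of $\{|W_n-v|<\epsilon/2\}$ has a positive limit. By \eqref{b3} and \eqref{b4}, for all large $n$ this event contains an outcome with
\begin{gather*}
Q_n(v-\epsilon)\leq\hat t_n\leq Q_n(v+\epsilon),\\
Q_n(u-\epsilon)\leq Q_n(u+v)-\hat t_n\leq Q_n(u+\epsilon).
\end{gather*}
Adding, we obtain for all large $n$ the deterministic inequalities
\begin{equation}\label{cauchy}
Q_n(u-\epsilon)+Q_n(v-\epsilon)\leq Q_n(u+v)\leq Q_n(u+\epsilon)+Q_n(v+\epsilon).
\end{equation}
As $\epsilon$ is arbitrary and $Q_n$ is nondecreasing, induction on $k\in\N$ shows that $kQ_n(u-\epsilon)\leq Q_n(ku)\leq kQ_n(u+\epsilon)$ for fixed $k,u,\epsilon$ and all large $n$.

Put $a_n=Q_n(1)$. This is eventually positive, because $\gamma_n(0)\to0$. If $0<w<j/k$ with $j,k\in\N$, then for small $\epsilon$ and large $n$,
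\begin{equation*}
Q_n(w)\leq jQ_n\Big(\frac wj+\epsilon\Big)\leq jQ_n\Big(\frac1k-\epsilon\Big)\leq\frac jka_n.
\end{equation*}
In the same way, $Q_n(w)\geq\frac jka_n$ eventually if $w>j/k$. So $Q_n(w)/a_n\to w$ for $w>0$. Using \eqref{cauchy} with $u=w\pm\epsilon$ and $v>|w|+\epsilon$ extends this to $w\leq0$. The quantile functions of $\hat t_n/a_n$ therefore converge to $\Phi^{-1}$, which means $\hat t_n/a_n\Rightarrow W$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corBoot}]
By Theorem \ref{theoBoot}, we only need \eqref{As}. For completeness, we give the argument, following Radulovi\'c (1996). Since $(W_n)$ is tight with bounded variances, $F(0)=p$. So $EW_l^2\to1$, and $(W_l^2)$ is uniformly integrable by \eqref{A}.

Let $Z_j$ be the sum of $p-\ind_{\{X_i\leq0\}}$ over the circular block starting at $j$, divided by $\sigma\sqrt l$. For $j\leq n-l+1$ it is distributed as $W_l$. The other $l-1$ variables have uniformly bounded second moments, so they are negligible in the averages below. For bounded $f$, the variance of $\frac1n\sum_{j\leq n-l+1}f(Z_j)$ is $O(l/n+\alpha(l))$. By truncation, for every $\delta>0$,
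\begin{equation*}
\frac1n\sum_{j=1}^nZ_j^2\to1,\qquad\frac1n\sum_{j=1}^nZ_j^2\ind_{\{|Z_j|>\delta\sqrt b\}}\to0
\end{equation*}
in probability. Also, $\frac1n\sum_{j=1}^nZ_j=\sqrt{l/n}\,W_n\to0$ in probability. Given the data, $\sqrt{bl/n}\,W_n^\star$ is $b^{-1/2}$ times a centered sum of $b$ independent draws from $Z_1,\ldots,Z_n$. Lindeberg's theorem, applied along almost surely convergent subsequences, yields \eqref{As}.
\end{proof}

\end{document}
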